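# Ideal Formulations in Mixed-Projection Optimization: A Dichotomy for Spectral Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-projection optimization models a rank constraint by coupling a matrix $X$ to an orthogonal projection $Y$ through $X=YX$, just as mixed-integer optimization couples a scalar to a binary variable through $x=zx$. In the scalar case, the perspective reformulation gives the convex hull of this coupling for every convex regularizer. We ask which regularizers admit such an ideal formulation in the matrix case, and answer the question for all convex penalties that are separable in the singular values. The hull is semidefinite representable in every dimension if and only if the penalty is a Huber function, a family whose endpoints are the squared Frobenius norm and the nuclear norm. For every other penalty, including the big-$M$ bound on the spectral norm, no semidefinite formulation of any size exists beyond a fixed dimension, and linear optimization over the hull is NP-hard to approximate. Both obstructions follow from one universality theorem. On the positive side, we give a polynomial-time local search whose inequalities for the big-$M$ set are ideal up to a factor $\sqrt3$ in $M$.

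## 1. Introduction

Much of the success of mixed-integer conic optimization rests on knowing the convex hulls of simple substructures. Suppose that $x=zx$, where $z$ is binary, and that $x$ incurs a convex cost $\omega(x)$. The perspective $z\,\omega(x/z)$ then describes the closed convex hull in the joint space of $x$, $z$ and the cost. Such a formulation is called *ideal*. Even the big-$M$ constraint $|x|\le Mz$ is ideal for the set that it models.

Bertsimas, Cory-Wright and Pauphilet (2022) extended this modeling language from cardinality to rank. They replaced $z$ with an orthogonal projection $Y$, imposed $X=YX$, and derived matrix versions of the ridge and big-$M$ formulations. Their dictionary treats these two regularizers in parallel, but does not say whether either formulation remains ideal, or could be made so.

In this work, we show that the parallel breaks down at this point. The Frobenius formulation is ideal, the big-$M$ formulation cannot be repaired, and essentially every other regularizer behaves like big-$M$.

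### 1.1. Scope of the Question

Let $\mathcal Y_n$ be the set of $n\times n$ orthogonal projections, and let $\mathcal Y_n^k$ consist of those with trace at most $k$, where $1\le k\le n$. A *penalty* is a closed convex function $\omega:[0,\infty)\to[0,\infty]$ with $\omega(0)=0$ that is not identically zero. We study the set
$$
\mathcal S_\omega=\Big\{(X,Y,\theta)\in\mathbb R^{n\times m}\times\mathcal Y_n^k\times\mathbb R:\ X=YX,\ \sum_i\omega(\sigma_i(X))\le\theta\Big\}
$$
and its closed convex hull $\mathcal H_\omega$. Write $\omega^\star(s)=\sup_{t\ge0}\{st-\omega(t)\}$. By von Neumann's trace inequality, linear optimization over $\mathcal H_\omega$ amounts to evaluating
$$
h(A,C):=\sup_{\mathcal S_\omega}\big\{\langle A,Y\rangle+\langle C,X\rangle-\theta\big\}
=\max_{Y\in\mathcal Y_n^k}\Big\{\langle A,Y\rangle+\sum_i\omega^\star(\sigma_i(YC))\Big\}. \tag{1}
$$

We retain $Y$ in the hull because exact methods operate on it. Outer approximation generates cuts that are linear in $Y$, and branch-and-bound adds constraints on $Y$. Dualizing such constraints produces the term $\langle A,Y\rangle$ in (1).

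**Notation.** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\sigma$ and $\|\cdot\|_*$, and $[A,B]=AB-BA$. We write $S^n$ for the symmetric matrices, $\mathcal O_n$ for the orthogonal matrices, and $\mathcal R_n=\mathcal O_n\cap S^n=\{2Y-I:Y\in\mathcal Y_n\}$. A set is *semidefinite representable* (of size $s$) if it is a projection of the solution set of an $s\times s$ linear matrix inequality. Representability is preserved by dual cones, by conic hulls of compact sets, and, with no change in size, by affine preimages (Netzer and Plaumann 2023).

### 1.2. Background and Literature Review

Three lines of work bear on our question.

**Convexification.** The scalar theory is developed by Ceria and Soares (1999) and Günlük and Linderoth (2010), among others. For matrices, Kim et al. (2022) and Bertsimas et al. (2023a) describe the hulls of many low-rank sets defined by spectral functions. In those sets $Y$ is absent or matters only through its trace, which corresponds to taking $A$ to be a multiple of the identity in (1). Bertsimas et al. (2023b) and Cory-Wright and Pauphilet (2026) strengthen mixed-projection relaxations by branching and lifting.

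**Semidefinite representability.** Scheiderer (2018) found the first convex semialgebraic sets with no semidefinite representation. We transfer one of his examples to $\mathcal H_\omega$ by means of the factorization theorem of Gouveia et al. (2013).

**Complexity under orthogonality constraints.** General quadratic optimization over Grassmann and Stiefel manifolds is NP-hard (Lai et al. 2025, 2026). Problem (1) is much more rigid, since it is specified by only two matrices. The closest results are recent. Shu (2026) proves that the unbalanced Procrustes problem is NP-hard. That problem is the big-$M$ case of (1) with $\operatorname{tr}Y=m$, so hardness of exact optimization for this one penalty follows from his theorem. The preprint arXiv:2612.06647 proves NP-hardness of orthogonal trace minimization with a linear term, a class that contains our intermediate problem (4).

### 1.3. Contributions and Structure

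Our main contribution is a classification of all penalties, stated in Section 2. Its negative half excludes semidefinite formulations unconditionally, and gives a hardness gap proportional to $n$.

In Section 3, we prove that every non-Huber penalty can simulate quadratic optimization over projections, with constants independent of the dimension. In Section 4, we deduce the classification and extend its negative half to symmetric and two-sided models. In Section 5, we show that the big-$M$ hull can nonetheless be approximated within a constant factor in $M$. The longer proofs are collected in Appendix A.

## 2. From Binaries to Projections: A Dichotomy

We first illustrate how far the natural big-$M$ relaxation can be from the hull.

**Example 1.** Bertsimas et al. (2022) relax $X=YX$, $\|X\|_\sigma\le M$ to
$$
\begin{pmatrix}MY&X\\X^\top&MI\end{pmatrix}\succeq0 .
$$
For $M=1$, $n=k=2$ and $0<y<1$, the point $Y=\operatorname{Diag}(1,y)$, $X=(0,\sqrt y)^\top$ is feasible. Suppose it lies in the hull for some larger bound $M'$. Since $Y_{11}=1$, only the projections $e_1e_1^\top$ and $I$ can appear in the convex combination, and the latter has weight $y$. Hence $\sqrt y\le M'y$, and the required $M'$ is unbounded as $y\to0$.

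One might hope to correct this by adding valid inequalities. Our main theorem identifies the penalties for which that is possible.

**Definition 1.** A penalty is a *Huber function* if, for some $\gamma\in[0,\infty)$ and $\lambda\in(0,\infty]$, we have $\omega^\star(s)=\gamma s^2/2$ for $0\le s\le\lambda$ and $\omega^\star(s)=\infty$ for $s>\lambda$.

Taking $\lambda=\infty$ gives $\omega(t)=t^2/(2\gamma)$, and taking $\gamma=0$ gives $\omega(t)=\lambda t$.

**Theorem 1.** *Let $\omega$ be a penalty.*

*(a) If $\omega$ is a Huber function, then $\mathcal H_\omega$ consists of the triples $(X,Y,\theta)$ for which there are $X_1,X_2,\Theta$ with*
$$
\begin{gathered}
0\preceq Y\preceq I,\qquad \operatorname{tr}Y\le k,\qquad X=X_1+X_2,\\
\begin{pmatrix}\gamma Y&X_1\\X_1^\top&\Theta\end{pmatrix}\succeq0,\qquad \tfrac12\operatorname{tr}\Theta+\lambda\|X_2\|_*\le\theta,
\end{gathered}\tag{2}
$$
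*where $X_2$ is omitted if $\lambda=\infty$.*

*(b) If $\omega$ is not a Huber function, then $\mathcal H_\omega$ is not semidefinite representable whenever $\min(k,m)\ge560$.*

*(c) If $\omega$ is not a Huber function, then there are $c,\rho>0$, depending only on $\omega$, such that approximating $h(A,C)$ within additive error $cn$ is NP-hard. This holds for $n=m=k$ and rational $A,C$ of spectral norm at most $\rho$.*

*Proof of (a).* The constraints on $Y$ in (2) describe $\operatorname{Conv}(\mathcal Y_n^k)$ (Overton and Womersley 1992). Pairing the matrix inequality with $\binom{C}{-I}\binom{C}{-I}^{\top}$ gives
$$
\langle C,X_1\rangle-\tfrac12\operatorname{tr}\Theta\le\tfrac\gamma2\langle CC^\top,Y\rangle,
$$
with equality at $X_1=\gamma YC$, $\Theta=\gamma C^\top YC$. Thus the supremum of $\langle A,Y\rangle+\langle C,X\rangle-\theta$ over (2) is $\max_{Y\in\mathcal Y_n^k}\langle A+\frac\gamma2CC^\top,Y\rangle$ if $\|C\|_\sigma\le\lambda$, and is infinite otherwise. This agrees with (1).

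The set (2) is closed, because $\theta$ bounds the auxiliary variables. Hence it and $\mathcal H_\omega$ are epigraphs of closed convex functions with the same conjugate, and they coincide. ∎

Parts (b) and (c) are proved in Section 4. The dividing line is whether the function
$$
\phi(s)=\omega^\star(\sqrt s)
$$
is affine on the interior of its domain. Since $\omega^\star$ is closed and convex with $\omega^\star(0)=0$, this happens exactly for Huber functions. Table 1 lists common cases.

**Table 1.** Penalties and ideal formulations.

| Penalty | $\phi(s)$ on its domain | Ideal semidefinite formulation in all dimensions |
|---|---|---|
| Frobenius, Huber | $\gamma s/2$ | yes |
| Nuclear norm | $0$ | yes |
| Spectral norm bound (big-$M$) | $M\sqrt s$ | no |
| Schatten $t^a/a$, $1<a\ne2$ | $s^{a'/2}/a'$, where $a'=a/(a-1)$ | no |
| Elastic net | $\frac\gamma2(\sqrt s-\mu)_+^2$ | no |
| Reverse Huber | $(\gamma s/2-\mu)_+$ | no |

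## 3. Regularization and a Universality Theorem

In this section, $\phi$ is any continuous function on an open interval $\mathcal I$. No smoothness is assumed.

### 3.1. A Family of Trace Problems

Let $B\in S^n$ have spectrum in $\mathcal I$. For $Y=UU^\top$ with $U^\top U=I$, put $\Phi_B(Y)=\operatorname{tr}\phi(U^\top BU)$, with $\Phi_B(0)=0$. Define
$$
v_\phi(A,B)=\max_{Y\in\mathcal Y_n}\ \langle A,Y\rangle+\Phi_B(Y). \tag{3}
$$
If $\phi(s)=\omega^\star(\sqrt s)$ and $n=m=k$, then $v_\phi(A,B)=h(A,B^{1/2})$.

We need reductions that are affine in the data and uniform in the dimension. Let $\mathbf G$ be a tuple of $d\times d$ matrices. A *block map* sends $\mathbf G$ to a square block matrix whose blocks are linear combinations of $I_d$, the members of $\mathbf G$, and their transposes. The number of blocks and the coefficients do not depend on $d$.

**Definition 2.** Let $F(\mathbf G)$ be defined for every $d$. We say that $\phi$ *simulates $F$ at order $n_0$* if, for all $\rho,\eta>0$, there are block maps $A,A'$, a matrix $B_0\in S^{n_0}$ with spectrum in $\mathcal I$, and $\kappa>0$ such that
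$$
\big|\kappa\,v_\phi(A(\mathbf G),B_0\otimes I_d)+\operatorname{tr}A'(\mathbf G)-F(\mathbf G)\big|\le\eta d
$$
for every $d$ and every tuple $\mathbf G$ whose members have spectral norm at most $\rho$.

**Theorem 2.** *If $\phi$ is not affine, then for every $r\ge1$ it simulates*
$$
F_r(L,G,H)=\max_{R\in\mathcal R_d}\ \langle L,R\rangle+\sum_{a=1}^r\|RG_a+H_aR\|^2
$$
*at some order $n_0\le 8r+12$.*

### 3.2. Simulating Quadratic Problems

Fix $p\ge1$, and put $N=pd$ and $D=\operatorname{Diag}(1,\dots,p)\otimes I_d$. Constants in $O(\cdot)$ may depend on $\phi$, on $p$ and on norm bounds for the data, but never on $d$.

The first step extracts a commutator from any nonlinearity of $\phi$ (proof in Appendix A.1).

**Lemma 1.** *Suppose $\phi$ is not affine. For at least one of the choices $\mathcal Q=\mathcal O$ and $\mathcal Q=\mathcal R$, the function $\phi$ simulates*
$$
W(\tilde L)=\max_{Q\in\mathcal Q_N}\ \langle \tilde L,Q\rangle-\|[D,Q]\|^2 \tag{4}
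$$
*at an order $n_0\le4p$. The data are the $p^2$ blocks of $\tilde L$.*

The commutator pushes $Q$ towards block-diagonal form. A small linear term then makes the diagonal blocks interact at second order. This is the principle behind the perturbation gadgets of Kempe et al. (2006), and an expansion around block-diagonal orthogonal matrices also appears in arXiv:2612.06647. We require a version that is uniform in $d$ (proof in Appendix A.2).

**Lemma 2.** *Let $\Gamma\in\mathbb R^{N\times N}$ have zero diagonal blocks, and be symmetric if $\mathcal Q=\mathcal R$. Let $L\in\mathbb R^{d\times d}$, and suppose $\|\Gamma\|_\sigma,\|L\|_\sigma\le\rho$. For $0<\epsilon\le1$,*
$$
\max_{Q\in\mathcal Q_N}\Big\{\langle L,Q_{11}\rangle-\|[D,Q/\epsilon-\Gamma]\|^2\Big\}
=\max_{Q_1,\dots,Q_p\in\mathcal Q_d}\Big\{\langle L,Q_1\rangle-\sum_{i<j}\tfrac{(j-i)^2}{2}\|T_{ij}\|^2\Big\}+O(\epsilon d),
$$
*where $T_{ij}=Q_i\Gamma_{ji}^\top+\Gamma_{ij}Q_j^\top$.*

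*Proof of Theorem 2.* Take $p=2r+3$, and take $\mathcal Q$ from Lemma 1. Given matrices $P_{ij}$ and signs $s_{ij}$ for $i<j$, set
$$
\Gamma_{ij}=\tfrac{\sqrt2}{j-i}P_{ij},\qquad \Gamma_{ji}=s_{ij}\Gamma_{ij}^\top,\qquad
\tilde L=\epsilon^2\operatorname{Diag}(L,0,\dots,0)+2\epsilon[D,[D,\Gamma]].
$$
The map $[D,\cdot]$ is self-adjoint, and $\|[D,\Gamma]\|^2=4\sum_{i<j}\|P_{ij}\|^2$. Completing the square in (4) and applying Lemma 2 gives
$$
\epsilon^{-2}W(\tilde L)=\max_{Q_i\in\mathcal Q_d}\Big\{\langle L,Q_1\rangle+\sum_{i<j}\big(4\|P_{ij}\|^2-\|s_{ij}Q_iP_{ij}+P_{ij}Q_j^\top\|^2\big)\Big\}+O(\epsilon d). \tag{5}
$$
We use two kinds of pairs, and set all other $P_{ij}$ to zero.

- *Constraint pairs.* Set $P_{i,i+1}=tI$ with sign $+$ for every $i<p$. If $\mathcal Q=\mathcal O$, also set $P_{13}=tI$ with sign $-$.
- *Data pairs.* Set $P_{1,2a+2}=(G_a+H_a)/2$ and $P_{1,2a+3}=(G_a-H_a)/2$, both with sign $+$.

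With these choices, $\Gamma$ is symmetric when $\mathcal Q=\mathcal R$, as Lemma 2 requires.

If there are $b$ constraint pairs, they contribute $4bt^2d-t^2x^2$. Here $x^2=\sum_i\|Q_i+Q_{i+1}^\top\|^2$, plus $\|Q_3^\top-Q_1\|^2$ when $\mathcal Q=\mathcal O$. In both cases $\|Q_1-Q_1^\top\|=O(x)$. The symmetric part of $Q_1$ has a nearest orthogonal matrix $R$ that lies in $\mathcal R_d$, obtained by rounding its eigenvalues to $\pm1$. It follows that
$$
\|Q_j-(-1)^{j-1}R\|=O(x)\quad\text{for all } j .
$$

Suppose that $Q_j=(-1)^{j-1}R$ exactly. Then $x=0$, and the two data pairs with index $a$ contribute
$$
\|G_a\|^2+\|H_a\|^2+2\langle RG_a,H_aR\rangle=\|RG_a+H_aR\|^2,
$$
because the bilinear form $\langle RG,HR\rangle$ is symmetric in $G$ and $H$.

The data terms and the linear term are $O(\sqrt d)$-Lipschitz in the $Q_j$. Hence the maximum in (5) is at least $4bt^2d+F_r$, and exceeds this value by at most
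$$
\max_{x\ge0}\{O(\sqrt d)\,x-t^2x^2\}=O(d/t^2),
$$
with a constant independent of $t$.

Choose $t$ so that this error is at most $\eta d/3$. Next choose $\epsilon$ so that the error in (5) is at most $\eta d/3$. Finally, $\tilde L$ is a block map of $(L,G,H)$, so we may apply Lemma 1 with accuracy $\epsilon^2\eta/3$. ∎

## 4. Barriers to Ideal Formulations

We now apply Theorem 2 twice: with $d=4$ to exclude semidefinite formulations, and with $r=4$ to prove hardness. Let $\omega$ be a non-Huber penalty, and let $\phi(s)=\omega^\star(\sqrt s)$ on the interior of its domain.

### 4.1. Semidefinite Representability

Our reduction is exact only in the limit, so we need a compactness result. It is the analog for convex bodies of the lower semicontinuity of positive semidefinite rank (Fawzi et al. 2015), and rests on a rescaling in the spirit of Briët et al. (2015). The proof is in Appendix A.3.

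**Lemma 3.** *Let $K$ be a compact convex set with $0$ in its interior. Suppose that, for a fixed $s$ and every $\epsilon\in(0,1)$, some closed set $K_\epsilon$ with $K\subseteq K_\epsilon\subseteq(1+\epsilon)K$ is semidefinite representable of size $s$. Then $K$ is semidefinite representable.*

*Proof of Theorem 1(b).* Suppose $\mathcal H_\omega$ is semidefinite representable. The epigraph of $h$ is an affine slice of the dual cone of $\{1\}\times\mathcal H_\omega$, so it has a representation of some size $s$.

Call a finite convex function of a vector $z$ *basic* if it has the form $\kappa h(A(z),C)+a(z)$, where $\kappa>0$, $C$ is fixed, and $A(\cdot)$ and $a(\cdot)$ are affine. Its sublevel sets are representable of size $s$. Let $\mathcal F$ be the class of finite pointwise limits of basic functions. Pointwise convergence of finite convex functions is locally uniform, so $\mathcal F$ is closed under finite pointwise limits. It is also closed under affine substitutions, positive scaling, and the addition of affine functions.

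*Step 1: the trace problems lie in $\mathcal F$.* Let $N\le560$, and let $B\in S^N$ have spectrum in $\mathcal I$. Pad $B^{1/2}$ with zeros to an $n\times m$ matrix $C$. Since $k\ge N$, compactness of $\mathcal Y_n^k$ gives
$$
v_\phi(A,B)=\lim_{t\to\infty}h(\operatorname{Diag}(A,-tI_{n-N}),C).
$$
Thus $v_\phi(\cdot,B)\in\mathcal F$. For $d=4$ and $r=16$ we have $n_0d\le560$, so Theorem 2 shows that $F_{16}\in\mathcal F$.

*Step 2: all quadratic problems over $\mathcal Y_4$ lie in $\mathcal F$.* Let $E_1,\dots,E_{16}$ be the matrices $e_ie_j^\top$. As $t\to\infty$,
$$
F_{16}(L,G/t,tE)-16t^2\ \longrightarrow\ \max_{R\in\mathcal R_4}\ \langle L,R\rangle+2\sum_a\langle RG_a,E_aR\rangle .
$$
Every quadratic monomial occurs on the right, because $\langle Re_ie_j^\top,e_{i'}e_{j'}^\top R\rangle=R_{ii'}R_{j'j}$. Substituting $R=2Y-I$, we find that $\pi\mapsto\max_{Y\in\mathcal Y_4}\pi(Y)$ belongs to $\mathcal F$, as a function of the polynomial $\pi$ of degree at most two.

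*Step 3: quartic forms.* Let $\mathcal V$ be the space of quartic forms on $\mathbb R^4$ with mean zero on the unit sphere. Choose a linear map $q\mapsto\pi_q$ into quadratic forms with $\pi_q(xx^\top)=q(x)$. Then
$$
f(q):=\max_{\|x\|=1}q(x)=\lim_{t\to\infty}\ \max_{Y\in\mathcal Y_4}\big\{\pi_q(Y)-t(\operatorname{tr}Y-1)^2\big\},
$$
so $f\in\mathcal F$. The set $K=\{q\in\mathcal V:f(q)\le1\}$ is compact and convex, with $0$ in its interior.

Given $\epsilon\in(0,1)$, take a basic function $f_\epsilon$ that is within $\epsilon/2$ of $f$ on $2K$. By convexity, the set $\{f_\epsilon\le1+\epsilon/2\}$ lies between $K$ and $(1+\epsilon)K$. Lemma 3 now shows that $K$ is semidefinite representable.

The conic hull of $\|x\|^4-K$ is the cone of nonnegative quartic forms in four variables. Scheiderer (2018) proved that this cone is not semidefinite representable, which is a contradiction. ∎

### 4.2. Computational Complexity

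To obtain a gap proportional to the dimension, we must encode arbitrarily many binary variables while keeping $r$ fixed. We use conjugation by the generators of an expanding group, as in the construction of quantum expanders by Harrow (2008). The proof is in Appendix A.4.

**Lemma 4.** *There is an absolute constant $c_1$ with the following property. Given $V\ge4$, one can construct in time polynomial in $V$ an integer $w\le4V$ and signed permutation matrices $\Sigma_1,\Sigma_2,\Sigma_3$ of size $d=Vw$. They commute with $R_s:=\operatorname{Diag}(s)\otimes I_w$ for every $s\in\mathbb R^V$, and every $R\in\mathcal O_d$ satisfies*
$$
\min_{s\in\{\pm1\}^V}\|R-R_s\|^2\le c_1\sum_{a=1}^3\|[R,\Sigma_a]\|^2 .
$$

*Proof of Theorem 1(c).* For some $\zeta>0$, it is NP-hard to approximate the maximum cut of a cubic graph on $V$ vertices within $\zeta V$ (Alimonti and Kann 2000). Let $P$ be the adjacency matrix of such a graph, tensored with $I_w$. Take
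$$
L=0,\qquad G_a=H_a=t\Sigma_a\ \ (a\le3),\qquad G_4=-H_4=P .
$$
By the parallelogram law,
$$
F_4=12t^2d+\max_{R\in\mathcal R_d}\Big\{\|[R,P]\|^2-t^2\sum_{a=1}^3\|[R,\Sigma_a]\|^2\Big\}.
$$
For a sign vector $s$, we have $\|[R_s,P]\|^2=8w\operatorname{cut}(s)$. Since $\|P\|_\sigma=3$, the map $R\mapsto\|[R,P]\|^2$ is $72\sqrt d$-Lipschitz on $\mathcal O_d$. Lemma 4 therefore gives
$$
0\le F_4-12t^2d-8w\cdot\operatorname{maxcut}\le 36^2c_1d/t^2 .
$$
Fix an integer $t$ that makes the right-hand side at most $\zeta d$, and apply Theorem 2 with $\eta=\zeta$.

The resulting simulation involves finitely many real constants, none of which depends on the graph. Replace these constants, and the entries of $B_0^{1/2}$, by nearby rationals. By Weyl's inequality and the continuity of $\omega^\star$ on the interior of its domain, a fixed precision changes the simulated value by at most $\zeta d$.

We obtain rational $A,C$ of bounded spectral norm and size $n=n_0d$. An estimate of $h(A,C)$ within $\zeta n/(\kappa n_0)$ determines $8w\cdot\operatorname{maxcut}$ within $4\zeta d$, and hence determines the maximum cut within $\zeta V/2$. ∎

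### 4.3. Symmetric and Two-Sided Models

Bertsimas et al. (2022) also consider symmetric decision matrices, and suggest tightening the model with a second projection through $X=YXY'$. In these variants, even the Frobenius penalty has no ideal formulation.

**Corollary 1.** *For each model below, the closed convex hull fails to be semidefinite representable for some $n=m=k\le560$, and the hardness conclusion of Theorem 1(c) holds:*

1. *$X=YX$ with $X$ symmetric, or positive semidefinite, under the Frobenius or big-$M$ penalty;*
2. *$X=YXY'$ with $Y,Y'\in\mathcal Y_n$, under the Frobenius penalty.*

*Proof.* In the first model $X=YXY$, so linear optimization gives $v_\phi(A,C)$, where $\phi(s)$ is $\gamma s^2/2$, $M|s|$, $\gamma s_+^2/2$ or $Ms_+$. In the second, give $Y'$ the objective coefficient $-I$. Maximizing over $X$ and $Y'$ leaves $v_\phi(A,CC^\top)$ with $\phi(s)=(\gamma s/2-1)_+$. None of these functions is affine, so the two preceding proofs apply, with no need for padding. ∎

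## 5. Near-Ideal Inequalities via Local Search

Theorem 1 excludes an exact description of the big-$M$ hull, and Example 1 shows that the standard relaxation loses an unbounded factor in $M$. We now show that a constant factor is achievable. Let
$$
h_M(A,C)=\max_{Y\in\mathcal Y_n^k}\ \langle A,Y\rangle+M\|YC\|_* .
$$
This is the smallest $\tau$ for which $\langle A,Y\rangle+\langle C,X\rangle\le\tau$ is valid for the big-$M$ set. By scaling $C$, we may take $M=1$.

Our method adapts local search for the sum of a linear and a submodular function over a matroid (Sviridenko et al. 2017); see also Nakashima and Maehara (2018) for submodularity on subspaces. Principal vectors take the place of the matroid exchange property.

Given a projection $Y$, call $(u,w,v)$ an *exchange* if $u$ is a unit vector in the range of $Y$, $w$ is a unit vector with $(Y-uu^\top)w=0$, and $v\in\mathbb R^m$ satisfies $\|v\|\le1$. Put $S_L=(YCC^\top Y)^{1/2}$ and $S_R=(C^\top YC)^{1/2}$. The *score* of the exchange is
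$$
\Delta(u,w,v)=w^\top Aw-u^\top Au+w^\top Cv-\tfrac1{\sqrt3}v^\top S_Rv-\tfrac2{\sqrt3}u^\top S_Lu .
$$

**Algorithm 1.** For each $j=1,\dots,k$, start from any projection $Y$ of rank $j$ and repeat:

1. Find an exchange whose score is within $\epsilon/(2k)$ of the maximum.
2. If its score is at most $\epsilon/(2k)$, record $Y$ and move to the next $j$. Otherwise, replace $Y$ by $Y-uu^\top+ww^\top$.

Return $\tau=\epsilon+\max\{\langle A,Y\rangle+\sqrt3\|YC\|_*\}$, where the maximum is over $Y=0$ and the recorded projections.

**Theorem 3.** *Algorithm 1 runs in time polynomial in the input length, $\|A\|_\sigma$, $\|C\|_\sigma$ and $1/\epsilon$, and returns $\tau$ with*
$$
h_1(A,C)\le\tau\le h_{\sqrt3}(A,C)+\epsilon .
$$
*There is a constant $c_0>0$ such that no algorithm with this running time achieves $1+c_0$ in place of $\sqrt3$, unless $\mathrm P=\mathrm{NP}$.*

The proof is in Appendix A.5. In words, for any coefficients $A$ and $C$, the algorithm produces a valid inequality that is, up to $\epsilon$, at least as strong as the ideal one for the bound $\sqrt3M$.

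## 6. Conclusion

We have shown that the Huber functions are the only separable convex spectral penalties for which the coupling $X=YX$ has an ideal semidefinite formulation in all dimensions. This gives a structural reason to prefer Frobenius regularization in exact low-rank methods, and that reason has no counterpart for binary variables.

We did not optimize the threshold $560$, and our hard instances have growing rank. It remains open to find the smallest rank at which the big-$M$ hull ceases to be semidefinite representable, and the best factor in Theorem 3.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

There are three cases, according to how $\phi$ fails to be affine. Additive terms that are constant multiples of $d$, or traces of the data, are absorbed into $\operatorname{tr}A'$.

**Case 1: $\phi$ is not convex.** We simulate (4) with $\mathcal Q=\mathcal O$ at order $2p$.

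For small $\nu>0$, the function $\phi(s)+\nu s^2$ rises above one of its chords. Its difference from that chord has an interior maximum at some point $b$. Hence there is an affine function $\ell$ with
$$
\phi(b)=\ell(b),\qquad \phi(s)\le\ell(s)-\nu(s-b)^2\quad\text{for } s \text{ near } b .
$$
Put $E=D/(p+1)$, $J=\operatorname{Diag}(I_N,-E(I-E)^{-1})$ and $B=bI+\delta J$. Fix $\delta>0$ so small that the inequality above holds between the extreme eigenvalues of $B$. For $Y\in\mathcal Y_{2N}$, let $e=\|YJY\|$ and $j=\operatorname{tr}Y$. Then
$$
\Phi_B(Y)\le\langle\ell(B),Y\rangle-\nu\delta^2e^2,\qquad\text{with equality if } e=0. \tag{6}
$$
Write $Y=UU^\top$, where $U$ has $j$ orthonormal columns and row blocks $U_1,U_2$ of height $N$. Then
$$
U^\top JU=I_j-U_2^\top(I-E)^{-1}U_2 . \tag{7}
$$
For $Q\in\mathcal O_N$, let $Y(Q)$ be the projection given by $U_1=QE^{1/2}$ and $U_2=(I-E)^{1/2}$. It has $e=0$ and $j=N$. We claim that every $Y$ satisfies
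$$
\min_{Q\in\mathcal O_N}\|Y-Y(Q)\|^2=O(2e^2+N-j). \tag{8}
$$

Since $U_2$ has rank at most $N$, equation (7) gives $e^2\ge j-N$. Therefore $2e^2+N-j\ge\frac12(e^2+|N-j|)$. Enlarging or shrinking the range of $Y$ to dimension $N$ moves $Y$ by $|N-j|^{1/2}$ and changes $e$ by $O(|N-j|^{1/2})$. It thus suffices to prove (8) for $j=N$.

A square matrix $Z$ lies within $\|Z^\top Z-I\|$ of an orthogonal matrix, because $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$. By (7), the matrix $(I-E)^{-1/2}U_2$ therefore lies within $e$ of an orthogonal matrix, which we may take to be $I$ after rotating the columns of $U$. Then $\|U_1^\top U_1-E\|=O(e)$, so $U_1E^{-1/2}$ lies within $O(e)$ of some $Q\in\mathcal O_N$. This proves (8).

Now put $\Lambda=(E(I-E))^{1/2}$ and
$$
A_1=\begin{pmatrix}2(p+1)D&\frac12\tilde L\Lambda^{-1}\\ \frac12\Lambda^{-1}\tilde L^\top&0\end{pmatrix},\qquad
A=\frac{A_1}{\kappa}+\frac{\nu\delta^2}{2}I-\ell(B).
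$$
Direct computation gives $\langle A_1,Y(Q)\rangle=\langle\tilde L,Q\rangle-\|[D,Q]\|^2+2\|D\|^2$. By (6),
$$
\kappa\Big(\langle A,Y\rangle+\Phi_B(Y)-\tfrac{\nu\delta^2}{2}N\Big)\le\langle A_1,Y\rangle-\tfrac{\kappa\nu\delta^2}{2}(2e^2+N-j),
$$
with equality at every $Y(Q)$. By (8) and $\|A_1\|=O(\sqrt d)$, the right-hand side is at most $\max_Q\langle A_1,Y(Q)\rangle+O(d/\kappa)$. Taking $\kappa$ large completes this case.

In the remaining cases $\phi$ is convex, so its right derivative $\phi'_+$ is monotone and hence differentiable almost everywhere.

**Case 2: $\phi'_+$ has a positive derivative $2\nu$ at some point $b$.** We simulate (4) with $\mathcal Q=\mathcal R$ at order $p$.

Integration gives $\phi(s)=\ell(s)+\nu(s-b)^2+o((s-b)^2)$ for an affine $\ell$. Set
$$
B=bI+\delta D,\qquad \kappa=\frac{8}{\nu\delta^2},\qquad A=\frac{\tilde L+\tilde L^\top-8D^2}{\kappa}-\ell(B).
$$
For $Q=2Y-I$, we have $\|[D,Q]\|^2=8\langle D^2,Y\rangle-8\|YDY\|^2$. Applying the expansion of $\phi$ to each eigenvalue of $U^\top BU$ yields
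$$
\kappa\big(\langle A,Y\rangle+\Phi_B(Y)\big)=\operatorname{tr}\tilde L+\langle\tilde L,Q\rangle-\|[D,Q]\|^2+o(1)\,d
$$
as $\delta\to0$, uniformly in $Y$ and $d$.

**Case 3: the derivative of $\phi'_+$ vanishes almost everywhere.** We reduce to Case 1, at the cost of doubling the order.

The positive measure $\mu=d\phi'_+$ is nonzero and singular. The symmetric derivative of such a measure is infinite $\mu$-almost everywhere (Rudin 1987, Theorem 7.15). Thus some $b\in\mathcal I$ satisfies $\mu((b-t,b+t))/t\to\infty$ as $t\to0$. For small $s\ge0$, define
$$
\psi(s)=\phi(b+\sqrt s)+\phi(b-\sqrt s)-2\phi(b)=\int(\sqrt s-|y-b|)_+\,d\mu(y).
$$
The function $\psi$ is continuous, $\psi(0)=0$, and $\psi(s)/s\to\infty$ as $s\to0$. Hence $\psi$ is not convex on a small interval $(0,s_0)$. By Case 1, it simulates (4) at order $2p$.

Let $A,B\in S^n$, with $n=2pd$, come from such a simulation. Set
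$$
\hat J=\begin{pmatrix}0&B^{1/2}\\B^{1/2}&0\end{pmatrix},\qquad \hat B=bI+\hat J,\qquad \hat A=\operatorname{Diag}(A,tI)-\phi(b)I .
$$
For $\hat Y\in\mathcal Y_{2n}$, put $x^2=n-\operatorname{tr}\hat Y_{22}$. Then
$$
\langle\hat A,\hat Y\rangle+\Phi_{\hat B}(\hat Y)-tn=\langle A,\hat Y_{11}\rangle+\operatorname{tr}\big(\phi(bI+\hat Y\hat J\hat Y)-\phi(b)I\big)-tx^2. \tag{9}
$$
If $\hat Y=\operatorname{Diag}(Y,I)$, the nonzero eigenvalues of $\hat Y\hat J\hat Y$ are the nonzero values $\pm\sigma_i(YB^{1/2})$. In that case (9) equals the objective of $v_\psi(A,B)$ at $Y$.

For general $\hat Y$, let $Y$ project onto the intersection of the range of $\hat Y$ with $\mathbb R^n\oplus0$. Then $\operatorname{tr}Y\ge\operatorname{tr}\hat Y-n$, so
$$
\|\hat Y-\operatorname{Diag}(Y,I)\|^2=\operatorname{tr}\hat Y-\operatorname{tr}Y-n+2x^2\le2x^2 .
$$
The convex function $\phi$ is Lipschitz on compact subintervals. By the Hoffman–Wielandt inequality, the first two terms on the right of (9) are $O(\sqrt d)$-Lipschitz in $\hat Y$, with a constant independent of $t$. Therefore
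$$
0\le v_\phi(\hat A,\hat B)-tn-v_\psi(A,B)\le O(d/t).
$$
Taking $t$ large gives a simulation at order $4p$. ∎

### A.2. Proof of Lemma 2

*The left side is at least the right side.* Given $Q_1,\dots,Q_p$, put
$$
S=\operatorname{Diag}(Q_1,\dots,Q_p),\qquad \Xi=\tfrac12(\Gamma S^\top-S\Gamma^\top),\qquad Q=e^{\epsilon\Xi}S .
$$
Since $\Xi$ is skew-symmetric, $Q$ is orthogonal. If $\mathcal Q=\mathcal R$, then $\Xi S=-S\Xi$, so $Q$ is also symmetric.

Up to an error of spectral norm $O(\epsilon)$, the matrix $Q/\epsilon-\Gamma$ equals $S/\epsilon-\frac12(\Gamma S^\top+S\Gamma^\top)S$. The first term commutes with $D$. The blocks $(i,j)$ and $(j,i)$ of the second term both have norm $\frac12\|T_{ij}\|$. Finally, $\|Q_{11}-Q_1\|_\sigma=O(\epsilon)$. The two objectives thus agree up to $O(\epsilon d)$.

*The left side is at most the right side.* Write a maximizer as $Q=S'+\epsilon Z$, where $S'$ is its block-diagonal part. Comparison with $Q=I$ gives $\|[D,Z-\Gamma]\|^2=O(d)$, and hence $\|Z\|^2=O(d)$.

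Let $Q_i\in\mathcal Q_d$ be a polar factor of the $i$th block of $S'$, and let $S=\operatorname{Diag}(Q_1,\dots,Q_p)$. The singular values of $S'$ lie in $[0,1]$, so
$$
\|S-S'\|^2\le N-\|S'\|^2=\epsilon^2\|Z\|^2 .
$$
In particular, $\langle L,Q_{11}-Q_1\rangle=O(\epsilon d)$.

Since $QQ^\top=I$, the off-diagonal blocks of $S'Z^\top+ZS'^\top+\epsilon ZZ^\top$ vanish. Therefore $T'_{ij}:=Q_iZ_{ji}^\top+Z_{ij}Q_j^\top$ satisfies $\|T'_{ij}\|_*\le3\epsilon\|Z\|^2=O(\epsilon d)$. It follows that
$$
2\|Z_{ij}-\Gamma_{ij}\|^2+2\|Z_{ji}-\Gamma_{ji}\|^2\ \ge\ \|T_{ij}-T'_{ij}\|^2\ \ge\ \|T_{ij}\|^2-2\|T_{ij}\|_\sigma\|T'_{ij}\|_* .
$$
The last term is $O(\epsilon d)$, because $\|T_{ij}\|_\sigma\le2\rho$. Multiplying by $(j-i)^2/2$ and summing over $i<j$ proves the claim. ∎

### A.3. Proof of Lemma 3

We use the factorization theorem of Gouveia et al. (2013). A compact convex set $K$ with $0$ in its interior is semidefinite representable of size $s$ if and only if there are maps $a:K\to S^s_+$ and $b:K^\circ\to S^s_+$ with $1-\langle x,y\rangle=\langle a(x),b(y)\rangle$. Here $K^\circ$ is the polar of $K$, and no regularity of the maps is required.

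Apply the theorem to $K_\epsilon$, whose polar contains $K^\circ/(1+\epsilon)$. We obtain maps with
$$
1-\frac{\langle x,y\rangle}{1+\epsilon}=\langle a_\epsilon(x),b_\epsilon(y)\rangle\qquad(x\in K,\ y\in K^\circ).
$$
The left side is at most a constant $\beta$ that does not depend on $\epsilon$.

We now normalize these maps. Compressing both maps to the span of the ranges of either one preserves all inner products. After finitely many compressions, the convex hull of the values of each map contains a positive definite matrix. Then $a_\epsilon$ is bounded, so the closed convex hull of its values has an element $\bar a\succ0$ of maximum determinant.

Replace $a_\epsilon$ by $\bar a^{-1/2}a_\epsilon\bar a^{-1/2}$ and $b_\epsilon$ by $\bar a^{1/2}b_\epsilon\bar a^{1/2}$, so that $\bar a=I$. First-order optimality of $\bar a$ gives $\operatorname{tr}a_\epsilon(x)\le s$. Moreover, $\operatorname{tr}b_\epsilon(y)=\langle\bar a,b_\epsilon(y)\rangle\le\beta$.

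After padding with zeros, all these maps take values in a fixed compact subset of $S^s_+$. By Tychonoff's theorem, they have a pointwise cluster point as $\epsilon\to0$. That cluster point factorizes $1-\langle x,y\rangle$ on $K\times K^\circ$. ∎

### A.4. Proof of Lemma 4

Choose $l$ with $V<2^l\le2V$, and a prime $q$ with $2^l\le q<2^{l+1}$. Put $w=q+1$. Let $\Pi_1,\Pi_2$ be the permutation matrices by which $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ act on the $w$ points of the projective line over $\mathbb F_q$.

Take $V$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2^l$. Pad them with ones to length $w$, and let $D_1,\dots,D_V$ be the corresponding diagonal matrices. Set
$$
\Sigma_1=I_V\otimes\Pi_1,\qquad \Sigma_2=I_V\otimes\Pi_2,\qquad \Sigma_3=\operatorname{Diag}(D_1,\dots,D_V).
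$$
These commute with every $R_s$. Given $R\in\mathcal O_d$, put $x^2=\sum_a\|[R,\Sigma_a]\|^2$. All constants below are absolute.

By Selberg's theorem, the Cayley graphs of $SL_2(\mathbb F_q)$ with these two generators have a spectral gap independent of $q$ (Lubotzky 1994, Section 4.4). Consequently, in any orthogonal representation, the distance from a vector to the invariant subspace is at most a constant times its total displacement by the two generators.

Apply this to conjugation on each $w\times w$ block of $R$. We obtain $\bar R$ with $\|R-\bar R\|=O(x)$, all of whose blocks are invariant. The action on the projective line is doubly transitive, so each block $\bar R_{uv}$ has a constant value $\alpha_{uv}$ on its diagonal and a constant value $\beta_{uv}$ elsewhere.

Each $D_v$ has at least $2^{l-1}$ entries of each sign. Hence every row of $D_u\bar R_{uv}-\bar R_{uv}D_v$ has at least $2^{l-1}-1\ge w/8$ off-diagonal entries equal to $\pm2\beta_{uv}$. If $u\ne v$, then $D_u$ and $D_v$ differ in $2^{l-1}\ge w/4$ positions, and each such position gives a diagonal entry $\pm2\alpha_{uv}$. With $y_u=\alpha_{uu}$, we conclude that
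$$
\|[\bar R,\Sigma_3]\|^2\ \ge\ w\sum_{u\ne v}\alpha_{uv}^2+\frac{w^2}{2}\sum_{u,v}\beta_{uv}^2\ \ge\ \tfrac12\|\bar R-R_y\|^2 .
$$
The left side is $O(x^2)$, so $\|R-R_y\|=O(x)$. Let $s$ be the vector of signs of $y$, with $\operatorname{sign}(0)=1$. Then $R_s$ is a nearest orthogonal matrix to $R_y$, so $\|R-R_s\|\le2\|R-R_y\|=O(x)$. ∎

### A.5. Proof of Theorem 3

*Each exchange makes progress.* Define the potential $\Psi(Y)=\langle A,Y\rangle+\frac2{\sqrt3}\|YC\|_*$. Fix an exchange, and put $Y_1=Y-uu^\top$.

Pairing $Y_1C$ with the polar factor of $YC$ gives
$$
\|Y_1C\|_*\ge\operatorname{tr}(Y_1S_L)=\|YC\|_*-u^\top S_Lu . \tag{10}
$$
Write $Y_1C=W_1S_1$, where $S_1=(C^\top Y_1C)^{1/2}$ and $W_1=Y_1W_1$ is a partial isometry. Operator monotonicity of the square root gives $S_1\preceq S_R$. Set
$$
X=W_1\big(I-\tfrac12vv^\top\big)+\tfrac{\sqrt3}{2}wv^\top .
$$
Then $X=(Y_1+ww^\top)X$. Since $W_1^\top w=0$ and $\|v\|\le1$, we also have
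$$
X^\top X\preceq\big(I-\tfrac12vv^\top\big)^2+\tfrac34vv^\top\preceq I .
$$
Therefore
$$
\|(Y_1+ww^\top)C\|_*\ge\langle C,X\rangle\ge\|Y_1C\|_*-\tfrac12v^\top S_Rv+\tfrac{\sqrt3}{2}w^\top Cv . \tag{11}
$$
By (10) and (11), the exchange increases $\Psi$ by at least its score. Hence the algorithm makes $O(k^2(\|A\|_\sigma+\|C\|_\sigma)/\epsilon)$ exchanges for each $j$.

*The returned bound is valid.* Let $(X^*,Y^*)$ attain $h_1(A,C)$. If $Y^*=0$, there is nothing to prove. Otherwise, let $Y$ be the projection recorded for $j=\operatorname{tr}Y^*$. Every exchange at $Y$ has score at most $\epsilon/k$.

The singular value decomposition provides orthonormal bases $u_1,\dots,u_j$ and $w_1,\dots,w_j$ of the ranges of $Y$ and $Y^*$ with $u_i^\top w_{i'}=0$ for $i\ne i'$. Put $v_i=X^{*\top}w_i$. Each $(u_i,w_i,v_i)$ is then an exchange, and
$$
\sum_iv_iv_i^\top=X^{*\top}X^*\preceq I,\qquad \sum_iw_i^\top Cv_i=\langle C,X^*\rangle .
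$$
Since $\operatorname{tr}S_L=\operatorname{tr}S_R=\|YC\|_*$, summing the $j$ scores gives
$$
\epsilon\ \ge\ \langle A,Y^*\rangle+\langle C,X^*\rangle-\langle A,Y\rangle-\sqrt3\,\|YC\|_* .
$$
Thus $\tau\ge h_1(A,C)$. The inequality $\tau\le h_{\sqrt3}(A,C)+\epsilon$ holds by construction.

*Each step takes polynomial time.* For $j=n$ there is only one projection, and no search is needed. For $j<n$, write $w=u\cos\vartheta+z\sin\vartheta$, where $z$ is a unit vector in the kernel of $Y$. The score is $O(\|A\|_\sigma+\|C\|_\sigma)$-Lipschitz in $\vartheta$, so a polynomial-size grid of angles suffices.

For fixed $\vartheta$, in coordinates on the range and kernel of $Y$, we maximize a quadratic function of $(u,z,v)$ under three norm constraints. We may add the redundant constraint $\|u\|^2+\|z\|^2+\|v\|^2\le3$. Bienstock (2016) shows that a quadratic problem with a fixed number of quadratic constraints, one of them strictly convex, can be solved to feasibility and optimality tolerance $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Rescaling the computed vectors restores exact feasibility.

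The potential is Lipschitz and the matrix square root is $\frac12$-Hölder. It therefore suffices to work to inverse-polynomial accuracy, rounding a basis for the range of $Y$ after each exchange. The rounding errors are absorbed by running the search with $\epsilon/2$.

*Hardness.* Take $c$ and $\rho$ from Theorem 1(c) for the big-$M$ penalty with $M=1$. On those instances,
$$
h_{1+c_0}(A,C)-h_1(A,C)\le c_0\rho n .
$$
With $c_0=c/(2\rho)$ and $\epsilon=c/2$, an algorithm achieving the factor $1+c_0$ would approximate $h_1(A,C)$ within $cn$ in polynomial time. ∎
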